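# A short proof of the mean squared error expansion for local linear estimation of a spatial stochastic trend

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyun, Burman & Paul (2018) gave the asymptotic squared bias and variance, in dimensions one and two, of the local linear estimator of a stochastic trend. Their trend is white noise smoothed by a quadratic B-spline, and it is observed at i.i.d. locations with stationary noise and measurement error. We give a short, self-contained proof that works in every dimension $d$. It applies at an interior point, for an integrable noise covariance whose range is small relative to the bandwidths. The bias comes from one Taylor expansion in $L^2$. The variance comes from one bound on the row sums of the weighted covariance matrix and one change of variables. We recover all the published constants and correct the variance statement in two respects. For noise covariance $\gamma(Nz)$, the correlation term has the factor $N^{-d}$, so the factor $N^{-1}$ printed for $d=2$ should be $N^{-2}$. When $\int\gamma=0$, the remainder must be written additively.

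**Keywords**

spatial process; stochastic trend; local linear smoothing; correlated noise; mean squared error

## 1 Introduction

Suppose that a random field on a subset of $\mathbb R^d$ is recorded at random locations $S_1,\dots,S_n$ according to

$$Z(S_i)=\mu(S_i)+\varepsilon(S_i)+\delta_i,\qquad i=1,\dots,n. \tag{1}$$

Here $\mu$ is a smooth random trend. The field $\varepsilon$ is centered and stationary, with $\mathrm{Cov}(\varepsilon(s+z),\varepsilon(s))=\gamma(Nz)$ and $\gamma(0)=\sigma^2$. The $\delta_i$ are i.i.d. and centered, with variance $\tau^2$. The locations and the three components are mutually independent, and the scale $N$ grows with $n$. The problem is to find the mean squared error of the local linear estimator of $\mu(x)$, given the locations.

For a deterministic trend the problem is well studied. Ruppert & Wand (1994) treat independent errors, and Liu (2001) treats correlated errors under a random design (we rely on the account of that thesis in Meilán-Vila et al. 2020). Kurisu & Matsuda (2024) prove asymptotic normality of local polynomial trend estimators under mixing conditions. Their limiting variance has the same two components as the variance below.

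For a stochastic trend, Burman & Shumway (2009) analyze a penalized estimator in time series. The spatial result is due to Hyun, Burman & Paul (2018, Theorems 1 and 2), whom we cite as HBP, and theirs is the only earlier proof of it that we know. For the bias, they split the domain of integration at the knots of the spline. This leaves eight leading integrals when $d=1$, and for $d=2$ they expand ten expectations of products of integrals. For the variance, they expand three blocks of a sandwich matrix and combine these with a block inverse from Ruppert & Wand (1994).

In this paper we remove both computations. Taylor's formula for the spline holds in $L^2$, where the knots form a null set. The domain therefore needs no splitting, and the bias in any dimension reduces to three integrals in one variable. For the variance, a single bound on row sums does two jobs. It replaces the local linear weights by plain kernel weights, which removes the sandwich matrix. It also shows that the resulting double sum is close to its mean, a step that HBP use without proof. The argument needs no derivative of the smoothing kernel or of the design density, no mixing condition, and no case distinction on the relative sizes of $n$ and $N$.

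The individual tools are classical. The approximation of the weights is the equivalent kernel idea (Fan & Gijbels 1996), and bounding the variance of a double sum by counting shared indices goes back to Hoeffding (1948). From HBP we keep the cancellation of the linear Taylor term, the use of the Wiener isometry, and the rescaling of the covariance integral.

Section 2 describes the trend. Section 3 states the result and compares it with the published statements. Section 4 contains the proofs.

## 2 The stochastic trend model

Fix $R>0$, and define the quadratic B-spline and its $d$-fold product by

$$\ell(t)=\frac{(3R-|t|)_+^2-3(R-|t|)_+^2}{16R^3},\qquad L(u)=\prod_{j=1}^d\ell(u_j).$$

The function $L$ is piecewise polynomial, vanishes outside $[-3R,3R]^d$, and has a Lipschitz gradient. The trend of HBP is

$$\mu(s)=\int_U L(s-u)\,dB(u), \tag{2}$$

where $B$ is a standard Brownian sheet on $U=\mathbb R_+^d$. We also allow $U=\mathbb R^d$. We use only the linearity of this integral and the isometry $\mathbb E(\int_U g\,dB)^2=\int_U g^2$.

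Three constants enter the bias:

$$a_0=\int\ell^2=\frac{11}{40R},\qquad a_1=\int(\ell')^2=-\int\ell\ell''=\frac1{8R^3},\qquad a_2=\int(\ell'')^2=\frac3{16R^5}. \tag{3}$$

By scaling it is enough to check them for $R=1$. Then $\ell$ is even, equals $(3-t^2)/8$ on $[0,1]$, and equals $(3-t)^2/16$ on $[1,3]$. Integrating over these two intervals gives $a_0=2(\frac9{80}+\frac1{40})$, $a_1=2(\frac1{48}+\frac1{24})$ and $a_2=2(\frac1{16}+\frac1{32})$.

## 3 Local linear regression

Let $H=\mathrm{diag}(h_1^2,\dots,h_d^2)$ with all $h_j>0$, and write

$$D=H^{1/2},\qquad v=h_1\cdots h_d,\qquad h=\max_j h_j.$$

Let $X_x$ have $i$-th row $(1,(S_i-x)^T)$, let $W_x$ be diagonal with entries $v^{-1}K(D^{-1}(S_i-x))$, and let $Z$ be the vector of observations. With $e_1=(1,0,\dots,0)^T$, the estimator is

$$\hat\mu(x;H)=e_1^T(X_x^TW_xX_x)^{-1}X_x^TW_xZ=\sum_{i=1}^n w_iZ(S_i).$$

The proof shows that the inverse exists with probability tending to one, and we work on that event. The point $x$ and the functions $K$, $f$ and $\gamma$ are fixed, and limits are taken as $n\to\infty$. We assume the following.

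**(A1)** $K$ is bounded and compactly supported, with $\int K=1$, $\int tK(t)\,dt=0$ and $\int tt^TK(t)\,dt=\mu_2(K)I$, where $\mu_2(K)\neq0$.

**(A2)** The $S_i$ are i.i.d. with a density $f$ on $\mathbb R^d$ that is continuous and positive at $x$.

**(A3)** $h\to0$, $nv\to\infty$, and $Nh_j\to\infty$ for each $j$.

**(A4)** $\gamma$ is Lebesgue integrable, and $x+[-3R,3R]^d\subset U$.

At an interior point, (A1)–(A3) follow from the assumptions with the same labels in HBP. In particular, their condition $Nv\to\infty$ gives $Nh_j\to\infty$. Condition (A4) records two conventions implicit in their paper: their statements contain $\int\gamma$, and their display (18) integrates over the full support of the spline.

Write $\mathbb E_S$ and $\mathrm{Var}_S$ for moments given the locations, and put $\bar\mu(x)=\mathbb E_S\{\hat\mu(x;H)\mid\mu\}=\sum_iw_i\mu(S_i)$. The conditional mean squared error is $b_n^2+V_n$, where $b_n\ge0$ and

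$$b_n^2=\mathbb E_S\big[\{\bar\mu(x)-\mu(x)\}^2\big],\qquad V_n=\mathbb E_S\big[\mathrm{Var}_S\{\hat\mu(x;H)\mid\mu\}\big].$$

The symbols $o_p$ and $O_p$ refer to the law of the locations. Let $P(K)=\int K^2$.

**Theorem 1.** *Let $d\ge1$, and suppose that (1), (2) and (A1)–(A4) hold. Then*

$$b_n^2=\frac{\mu_2(K)^2}{4}\Big\{a_2a_0^{d-1}\sum_jh_j^4+2a_1^2a_0^{d-2}\sum_{j<l}h_j^2h_l^2\Big\}(1+o_p(1)), \tag{4}$$

$$V_n=\frac{P(K)(\sigma^2+\tau^2)}{nvf(x)}+\frac{P(K)\int\gamma}{N^dv}+o_p\Big(\frac1{nv}+\frac1{N^dv}\Big). \tag{5}$$

**Remark 1.** With all bandwidths of order $\min(n,N^d)^{-1/(4+d)}$, the conditional mean squared error is of order $\min(n,N^d)^{-4/(4+d)}$ in probability.

The next statement puts the cases $d=1,2$ in the form used by HBP, whose formulas take the support of $K$ to lie in $[-1,1]^d$.

**Corollary 1.** *In the setting of Theorem 1, let $K$ be even in each coordinate and supported in $[-1,1]^d$, and put $I_j=\int_{[0,1]^d}K(t)t_j^2\,dt$. For $d=1$,*

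$$b_n^2=\frac3{16R^5}I_1^2h^4\,(1+o_p(1)),$$

*and for $d=2$,*

$$b_n^2=\Big\{\frac{33}{160R^6}\big(I_1^2h_1^4+I_2^2h_2^4\big)+\frac1{8R^6}I_1I_2h_1^2h_2^2\Big\}(1+o_p(1)).$$

*If also $\int\gamma>0$, then in both cases*

$$V_n=\frac{P(K)(\sigma^2+\tau^2)}{nvf(x)}(1+o_p(1))+\frac{P(K)\int\gamma}{N^dv}(1+o_p(1)). \tag{6}$$

For $d=1$ these are the formulas of Theorem 1 of HBP. For $d=2$ they are those of their Theorem 2, except for the power of $N$. The following remarks show why the power of $N$, the form of the remainder and the condition on $U$ must be stated as they are here.

**Remark 2.** HBP print $N^{-1}$ where (6) has $N^{-2}$. The substitution $z=NH^{1/2}(t-t')$ underlying their display (20) has Jacobian $N^d|H|^{1/2}$, and the printed formula is false for the covariance $\gamma(Nz)$. For example, take $\gamma(z)=e^{-|z|^2}$, $N=n$ and $h_1=h_2=n^{-1/6}$. By (5), $nvV_n$ tends in probability to $P(K)(\sigma^2+\tau^2)/f(x)$, whereas the printed formula adds $\pi P(K)$.

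The printed formula does hold if the covariance is $\gamma(N^{1/2}z)$, which fits their description of $N$ as an effective sample size. Indeed, they assume that $Nh_1h_2\to\infty$ and that $h_1/h_2$ is bounded away from $0$ and $\infty$. Hence $N^{1/2}h_j\to\infty$, and our results apply with $N^{1/2}$ in place of $N$. Both readings are thus covered.

**Remark 3.** An integrable covariance function has $\int\gamma\ge0$. If $\int\gamma=0$, then (5) still holds but (6) can fail. Take $d=1$, $f$ uniform and $\gamma(z)=(1-z^2)e^{-z^2/2}$. For fixed $N$ and fixed small $h$, the law of large numbers for $U$-statistics gives

$$V_n\to\iint K(t)K(t')\gamma(Nh(t-t'))\,dt\,dt'$$

in probability. The limit is positive by Plancherel's theorem, since $\gamma$ has Fourier transform $\sqrt{2\pi}\,\omega^2e^{-\omega^2/2}$. So if $N$ and $h$ vary slowly enough with $n$, subject to (A3), then $nhV_n\to\infty$ in probability, contrary to (6).

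**Remark 4.** The published bias constant needs the condition on $U$ in (A4). Equation (10) below does not use this condition. For $d=1$, $U=\mathbb R_+$ and $0<x<3R$, it gives (4) with $a_2$ replaced by the strictly smaller number $\int_{-3R}^x(\ell'')^2$.

## 4 Proofs

**Proof of Theorem 1:** Throughout, $n$ is large, $C$ denotes a constant independent of $n$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R^d)$. Put

$$s_i=S_i-x,\qquad T_i=D^{-1}s_i,\qquad k_i=K(T_i),\qquad m=nvf(x),\qquad\lambda=nN^{-d}.$$

By (A3), $m\to\infty$.

*Step 1: the weights.* For bounded, compactly supported $g$, continuity of $f$ at $x$ gives

$$n\,\mathbb Eg(T_1)=nv\int g(t)f(x+Dt)\,dt=m\Big\{\int g+o(1)\Big\}. \tag{7}$$

Applied to $g^2$, this shows that $m^{-1}\sum_ig(T_i)$ has variance $O(1/m)$. Hence $m^{-1}\sum_ig(T_i)\to\int g$ in probability. With $y_i=(1,T_i^T)^T$, it follows from (A1) that

$$A=m^{-1}\sum_ik_iy_iy_i^T\to\mathrm{diag}(1,\mu_2(K)I)$$

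in probability, and the limit is invertible.

Rescaling the regressors does not change the fitted intercept, so $w_i=m^{-1}k_i\,e_1^TA^{-1}y_i$. Now $e_1^TA^{-1}=e_1^T+o_p(1)$, and $|y_i|\le C$ whenever $k_i\ne0$. Therefore

$$w_i=m^{-1}k_i(1+\eta_i),\qquad \eta:=\max_i|\eta_i|=o_p(1), \tag{8}$$

where $\eta_i=0$ if $k_i=0$. The identity $\sum_iw_iy_i^T=e_1^TA^{-1}A=e_1^T$ gives the first two of the following relations. The last two follow from (8) and the convergence of the averages $m^{-1}\sum_ig(T_i)$:

$$\sum_iw_i=1,\qquad\sum_iw_is_i=0,\qquad\sum_iw_is_is_i^T=\mu_2(K)H+o_p(h^2),\qquad\sum_i|w_i|=O_p(1). \tag{9}$$

*Step 2: the bias.* Let $G(u)=\sum_iw_iL(u+s_i)-L(u)$. Then $\bar\mu(x)-\mu(x)=\int_UG(x-u)\,dB(u)$, and the isometry gives $b_n=\|G\|_{L^2(x-U)}$.

Near almost every $u$, the function $L$ is a polynomial. For such $u$,

$$r_s(u):=L(u+s)-L(u)-s^T\nabla L(u)-\tfrac12s^T\nabla^2L(u)s=o(|s|^2)\qquad\text{as }s\to0.$$

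Since $\nabla L$ is Lipschitz, $|r_s|\le C|s|^2$. For $|s|\le1$, the functions $r_s$ vanish outside a fixed cube. Dominated convergence therefore gives $\|r_s\|=o(|s|^2)$.

As $|s_i|\le Ch$ whenever $w_i\neq0$, we obtain $\|\sum_iw_ir_{s_i}\|\le o(h^2)\sum_i|w_i|=o_p(h^2)$. By (9), then, $\|G-G_0\|=o_p(h^2)$, where $G_0=\frac12\mu_2(K)\sum_jh_j^2\partial_j^2L$. The triangle inequality yields

$$b_n=\|G_0\|_{L^2(x-U)}+o_p(h^2). \tag{10}$$

By (A4), $x-U$ contains the support of $G_0$, so the norm in (10) is $\|G_0\|$. The product form of $L$ and (3) give

$$\int(\partial_j^2L)^2=a_2a_0^{d-1},\qquad\int\partial_j^2L\,\partial_l^2L=a_1^2a_0^{d-2}\quad(j\ne l).$$

Thus $\|G_0\|^2$ is the leading term of (4). It is at least a positive constant times $h^4$, so squaring (10) proves (4).

*Step 3: the variance.* Define a symmetric array, its total and its absolute row sums by

$$q_{ij}=k_ik_j\big\{\gamma(N(S_i-S_j))+\tau^2\mathbf 1_{\{i=j\}}\big\},\qquad Q=\sum_{i,j}q_{ij},\qquad\rho_i=\sum_j|q_{ij}|.$$

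By (1) and (8), $m^2V_n=\sum_{i,j}q_{ij}(1+\eta_i)(1+\eta_j)$. We claim that

$$\sum_i\mathbb E\rho_i^p\le Cm(1+\lambda)^p,\qquad p=1,2. \tag{11}$$

Indeed, $\rho_1\le|k_1|(C+Y)$, where $Y=\sum_{j\ge2}|k_j\gamma(N(S_1-S_j))|$. Given $S_1$, the terms of $Y$ are independent, and they are bounded by $C$ because $|\gamma|\le\sigma^2$. Since $f$ is bounded near $x$, each has conditional mean at most $C\int|\gamma(Nz)|\,dz\le CN^{-d}$. So the conditional mean and variance of $Y$ are both at most $C\lambda$. Hence $\mathbb E(\rho_1^p\mid S_1)\le C|k_1|^p(1+\lambda)^p$, and (7) gives (11).

The case $p=1$ of (11), with Markov's inequality, removes the $\eta_i$:

$$|m^2V_n-Q|\le(2\eta+\eta^2)\sum_i\rho_i=o_p(m(1+\lambda)).$$

The case $p=2$ controls the fluctuation of $Q$. Two entries of the array are independent unless they share an index, and the four possible placements of a shared index are equivalent by symmetry. Thus

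$$\mathrm{Var}\,Q\le4\sum_{i,j,l}|\mathrm{Cov}(q_{ij},q_{il})|\le4\sum_i\big\{\mathbb E\rho_i^2+(\mathbb E\rho_i)^2\big\}\le Cm(1+\lambda)^2.$$

Since $m\to\infty$, Chebyshev's inequality now gives

$$m^2V_n=\mathbb EQ+o_p(m(1+\lambda)). \tag{12}$$

It remains to compute $\mathbb EQ=n\,\mathbb Eq_{11}+n(n-1)\,\mathbb Eq_{12}$. By (7), $n\,\mathbb Eq_{11}=m\{P(K)(\sigma^2+\tau^2)+o(1)\}$. For the other term let $g_n(t)=K(t)f(x+Dt)$, so that $g_n\to f(x)K$ in $L^2$. The substitution $S_1=x+Dt$, $S_2=S_1-z/N$ gives

$$\mathbb Eq_{12}=vN^{-d}\int\gamma(z)\Big\{\int g_n(t)\,g_n\big(t-(ND)^{-1}z\big)\,dt\Big\}dz.$$

The inner integral is at most $\|g_n\|^2\le C$ in absolute value. For each $z$ it tends to $f(x)^2P(K)$, because $(ND)^{-1}z\to0$ by (A3) and translation is continuous in $L^2$. As $\gamma$ is integrable, dominated convergence yields

$$\mathbb EQ=mP(K)\Big\{\sigma^2+\tau^2+\lambda f(x)\int\gamma\Big\}+o(m(1+\lambda)).$$

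Insert this in (12) and divide by $m^2$. Since $\lambda f(x)/m=1/(N^dv)$, the result is (5). □

**Proof of Corollary 1:** By symmetry, $\mu_2(K)=2^dI_j$ for each $j$. For $d=1$, the coefficient in (4) is therefore $a_2I_1^2$. For $d=2$, we have $\mu_2(K)^2/4=4I_jI_l$ for all $j,l$, while (3) gives $4a_0a_2=33/(160R^6)$ and $8a_1^2=1/(8R^6)$. Finally, $\int\gamma>0$ implies $\sigma^2>0$. Both leading coefficients in (5) are then positive, so the remainder is $o_p(1)$ times the sum of the leading terms. This is (6). □
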